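\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\xh}{\hat{x}}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\halmos}{\hfill $\Box$\medskip}

\begin{document}

\title{Sharp Restricted Isometry Conditions\\
for Robust Sparse Recovery by the\\
CLOT and Sparse Group LASSO Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine which restricted isometry conditions guarantee robust
recovery of $k$-sparse vectors by the Sparse Group LASSO (SGL), and by its
one-group case CLOT (Combined L-One and Two).
Ahsen, Challapalli and Vidyasagar proved recovery when the weight $\mu$ of the
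Euclidean terms is below a multiple of $1/\sqrt g$, where $g$ is the number of groups.
We replace their condition by
\[
\delta_{tk} < \sqrt{\frac{t-1}{t-1+\tb^2}} , \qquad
\tb = 1 + \frac{\mu}{1-\mu}\sqrt{\frac{\min\{g,k\}}{k}} .
\]
For CLOT, and for SGL with $g \geq k$, this threshold is exact for every $k$,
every $\mu<1$ and every $t \geq 2$, once the groups are large enough.

We then treat an arbitrary partition, every $\mu \in [0,1]$, and every order $s \geq 2$.
For each isometry constant we compute a critical order $s^*$ by minimizing an
explicit convex function of one variable.
Recovery is guaranteed when $s > s^* + 1/2$.
When $s \leq s^* - 1/4$ it can fail, at sparsity $k$ if $g \leq k$ and at
sparsity $k+1$ otherwise.
\end{abstract}

\section{Introduction}

The CLOT and SGL formulations add Euclidean terms to the $\ell_1$-norm, so that
correlated columns of the measurement matrix receive similar coefficients.
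Our subject is the price of these terms in compressed sensing.
This section recalls the problem and the known guarantees, and then describes
what is added here.

\subsection{Compressed Sensing}

Let $[n] = \{1,\ldots,n\}$.
For $z \in \R^n$ and $S \subseteq [n]$, the vector $z_S$ agrees with $z$ on $S$ and
vanishes elsewhere.
We write $\Sigma_k$ for the set of vectors with at most $k$ nonzero components,
$\sigma_k(x) := \min_{z \in \Sigma_k}\nm{x-z}_1$, and $c_+ := \max\{c,0\}$.
An unknown $x \in \R^n$ is observed through $y = Ax+\eta$, where
$A \in \R^{m\times n}$ and $\nm{\eta}_2 \leq \epsilon$.
Given a norm $R$, it is estimated by
\begin{equation}\label{eq:dec}
\xh \in \operatorname*{argmin}_z R(z) \mbox{ s.t. } \nm{Az-y}_2 \leq \epsilon .
\end{equation}

\begin{definition}
The formulation \eqref{eq:dec} achieves \textbf{robust sparse recovery of order $k$}
if there are constants $C,D$ for which
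\begin{equation}\label{eq:B1}
\nm{\xh-x}_1 \leq C\sigma_k(x) + D\epsilon
\end{equation}
holds for all $x,\epsilon,\eta$ and every minimizer $\xh$.
\end{definition}

Our theorems also bound $\nm{\xh-x}_p$ for $p \in (1,2]$.
We say that $x$ is \textbf{not recovered} if it is not a minimizer of
\eqref{eq:dec} when $y = Ax$ and $\epsilon = 0$.
One such vector in $\Sigma_k$ rules out \eqref{eq:B1}.

\begin{definition}
The matrix $A$ has the \textbf{Restricted Isometry Property (RIP)} of order $s$ with
constant $\delta$, abbreviated RIP$(s,\delta)$, if
\[
(1-\delta)\nm{z}_2^2 \leq \nm{Az}_2^2 \leq (1+\delta)\nm{z}_2^2 , \quad \forall z \in \Sigma_s .
\]
\end{definition}

Throughout, $k$ and $s$ are integers with $1 \leq k \leq n$ and $2 \leq s \leq n$,
$t := s/k$, and $0<\delta<1$.
For the $\ell_1$-norm, the best conditions are due to Cai and Zhang and to Zhang and Li.

\begin{theorem}\label{thm:CZ}
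(See \cite{CZ14,ZL18})
Let $R = \nm{\cdot}_1$.
Then RIP$(s,\delta)$ implies robust sparse recovery of order $k$ if $t \geq 4/3$ and
$\delta < \sqrt{(t-1)/t}$, or if $t<4/3$ and $\delta < t/(4-t)$.
Neither bound can be raised by a positive amount that is independent of $k$.
\end{theorem}

The same thresholds have recently been obtained for the penalized LASSO \cite{Zhang26}.

\subsection{Compressed Sensing with the CLOT and SGL Norms}

Partition $[n]$ into groups $G_1,\ldots,G_g$ of sizes $d_1 \geq \cdots \geq d_g \geq 1$,
and fix $\mu \in [0,1]$.
From now on, $R$ is the SGL norm \cite{SFHT13}
\[
R(z) := (1-\mu)\nm{z}_1 + \mu\sum_{j=1}^g \nm{z_{G_j}}_2 .
\]
The case $\mu=1$ is the Group LASSO (GL) \cite{YL06}, and the case $g=1$ is the
CLOT norm of Ahsen, Challapalli and Vidyasagar \cite{ACV17}.
The main recovery theorem of that paper builds on \cite{RV19}.
After simplification of its constant, it reads as follows.

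\begin{theorem}\label{thm:ACV}
(See \cite[Section 2.4]{ACV17})
Suppose $t>1$ and $A$ satisfies RIP$(s,\delta)$ with $\delta < \delta_0 := \sqrt{(t-1)/t}$.
Then SGL achieves robust sparse recovery of order $k$ provided
\begin{equation}\label{eq:old}
\mu < \frac{1-\rho_0}{\sqrt g\,(1+\rho_0)} , \qquad
\rho_0 := \left[\frac{\delta(1-\delta_0^2)}{2\delta_0-\delta(1+\delta_0^2)}\right]^{1/2} .
\end{equation}
\end{theorem}

\subsection{Motivation and Contributions of the Paper}

The grouping estimate in \cite{ACV17} contains a factor $1/\mu$, so there is good
reason to take $\mu$ large.
However, \eqref{eq:old} forces $\mu$ to zero as the number of groups grows.
It also excludes GL and all orders $s \leq k$, makes no use of the group sizes, and has no
converse when $\mu>0$.
The contributions of this paper address these points.
\begin{itemize}
\item We give a closed-form sufficient condition that does not degenerate as
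$g \to \infty$.
It enlarges the range of $\mu/(1-\mu)$ allowed by \eqref{eq:old} by a factor of
at least $2\sqrt{\max\{g,k\}}$ (Theorem \ref{thm:suff}).
\item We show that this condition is exact at every finite $k$ when the groups are
large and $t \geq 3$.
For CLOT, and for $g \geq k$, it is enough that $t \geq 2$ (Theorem \ref{thm:exact}).
\item For every partition, every $\mu \in [0,1]$ and every $\delta$, we find the order of
RIP that is needed, with a matching converse (Theorem \ref{thm:main}).
When $g \leq k$, at most one integer order is left undecided.
This is the main result.
\end{itemize}

Apart from \cite{ACV17}, the closest work is \cite{AV17}, which gives sufficient RIP
conditions for GL and SGL when no group has more than $k$ elements.
Sharp conditions for GL under a \textit{block} RIP, for block-sparse vectors, appear in
\cite{LC19}.
Optimal statistical rates for SGL, for vectors that are both sparse and group sparse,
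are studied in \cite{CZZ22,LZY23}.
A sufficient RIP constant for general regularizers is given in \cite{TG18}, and is
compared with a necessary one in \cite{TGV21}.
Thresholds of the same algebraic shape as in Theorem \ref{thm:suff} are known for
weighted $\ell_1$-norm minimization \cite{CL16}.
We know of no earlier matching necessary and sufficient conditions for CLOT or SGL
with $0<\mu<1$.

Two of our tools are borrowed.
One is the null space estimate that comes from the polytope lemma of \cite{CZ14}, in the
form given in \cite{WZW21}.
The other is the use of a scaled projection with a one-dimensional kernel as a
counterexample, which goes back to Davies and Gribonval \cite{DG09}.

\section{Main Theoretical Results}

Section \ref{ssec:worst} reduces recovery to a linear inequality in the magnitudes of the
error, and identifies one $k$-sparse vector that is least favorable for all values of the parameters.
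Section \ref{ssec:weighted} derives such linear inequalities from the RIP.
The closed-form threshold and its converse are in Section \ref{ssec:closed}, and
arbitrary partitions and orders are treated in Section \ref{ssec:main}.

The following quantities are used throughout:
\[
\beta := \frac{2\delta}{1+\delta} , \qquad
\omega := \frac{\delta}{\sqrt{1-\delta^2}} , \qquad
c_0 := \frac{1-\delta}{\delta} .
\]
They satisfy
\begin{equation}\label{eq:id}
\beta c_0 = 2(1-\beta) , \qquad \beta = 2\omega^2c_0 , \qquad \beta^2 = 4(1-\beta)\omega^2 .
\end{equation}
Define
\begin{equation}\label{eq:phi}
\varphi(c) := \begin{cases}
\beta(1+c)_+ , & c \leq c_0 , \\
1+\omega^2c^2 , & c \geq c_0 .
\end{cases}
\end{equation}
Both branches equal $2/(1+\delta)$ at $c_0$.
The function $\varphi$ is convex and nondecreasing, and
$\varphi'(c) = \beta\max\{1,c/c_0\}$ for $c>-1$.

\subsection{The Least Favorable Sparse Vector}\label{ssec:worst}

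Call $G_j$ \textbf{active} for $x$ if $x_{G_j} \neq 0$.
Define $w(x) \in \R^n$ by setting, for $i \in G_j$,
\[
w_i(x) := \begin{cases}
1-\mu+\mu|x_i|/\nm{x_{G_j}}_2 , & x_i \neq 0 , \\
-(1-\mu) , & x_i = 0 \mbox{ and } G_j \mbox{ is active} , \\
-(1-\mu)-\mu/\sqrt{d_j} , & G_j \mbox{ is inactive} .
\end{cases}
\]

\begin{lemma}\label{lem:descent}
(a) Let $\xh$ solve \eqref{eq:dec}, let $h = \xh-x$, and choose $x' \in \Sigma_k$ with
$\nm{x-x'}_1 = \sigma_k(x)$. Then
\begin{equation}\label{eq:cone}
\nm{Ah}_2 \leq 2\epsilon , \qquad \sum_{i=1}^n w_i(x')|h_i| \geq -2\sigma_k(x) .
\end{equation}
(b) Let $x,h$ be nonnegative vectors with $Ah=0$ and $\ip{w(x)}{h}>0$.
Suppose that $\mu=0$, or that $h$ is constant on each group that is inactive for $x$.
Then $x$ is not recovered.
\end{lemma}

\pf
The first inequality in \eqref{eq:cone} holds because $x$ and $\xh$ are both feasible.
For the second, note that $|x'_i+h_i|-|x'_i|$ is at least $-|h_i|$, and equals $|h_i|$
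if $x'_i=0$.
The Euclidean norm of an active group changes by at least
$\ip{x'_{G_j}}{h_{G_j}}/\nm{x'_{G_j}}_2$, and that of an inactive group changes by
$\nm{h_{G_j}}_2 \geq \nm{h_{G_j}}_1/\sqrt{d_j}$.
Hence $R(x'+h)-R(x') \geq -\sum_i w_i(x')|h_i|$.
On the other hand, $R(\xh) \leq R(x)$ and $R \leq \nm{\cdot}_1$ give
\[
R(x'+h) \leq R(\xh)+R(x-x') \leq R(x')+2R(x-x') \leq R(x')+2\sigma_k(x) .
\]
This proves (a).
Under the hypotheses of (b), the right derivative of $\alpha \mapsto R(x-\alpha h)$ at $0$
is $-\ip{w(x)}{h}<0$, while $A(x-\alpha h) = Ax$.
\halmos

Now distribute $k$ indices over the groups in turn, starting with the largest group
and skipping those that are full.
Precisely, label the $l$-th element of $G_j$ by the pair $(l,j)$, order the pairs
lexicographically, and let $S^*$ consist of the first $k$ elements.
Let $x^*$ be the indicator vector of $S^*$, and define
\[
w^* := w(x^*) , \qquad k_j := |S^* \cap G_j| , \qquad r := \min\{g,k\} .
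\]
The active groups of $x^*$ are $G_1,\ldots,G_r$, we have $k_1 \geq \cdots \geq k_r \geq 1$,
and $w_i^* = 1-\mu+\mu/\sqrt{k_j}$ on $S^* \cap G_j$.

\begin{lemma}\label{lem:worst}
Let $F(c) = c_+^2$, or let $F(c) = \varphi(\nu c)$ for some $\nu \geq 0$. Then
\[
\sum_{i=1}^n F(w_i(x)) \leq \sum_{i=1}^n F(w_i^*) , \quad \forall x \in \Sigma_k .
\]
\end{lemma}

\pf
In both cases $F$ is nondecreasing, and $F'(c)/c$ is nonincreasing on $(0,\infty)$.
For $u>0$, put $c = 1-\mu+\mu\sqrt u$ and $f(u) := F(c)$. Then
\[
f'(u) = \frac{\mu}{2}\cdot\frac{F'(c)}{c}\cdot\left(\frac{1-\mu}{\sqrt u}+\mu\right)
\]
is nonnegative and nonincreasing.
So $f$ is nondecreasing and concave, and $f \geq b := F(-(1-\mu))$.
The function $P(l) := l\,[f(1/l)-b]$ is therefore concave and nonnegative on
$(0,\infty)$, and consequently nondecreasing.
Moreover $P(2) \leq 2P(1)$.
With $P(0) := 0$, the increments $P(l)-P(l-1)$, $l = 1,2,\ldots$, are thus nonnegative
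and nonincreasing.

Suppose $x$ has $l \geq 1$ nonzero components in $G_j$.
The numbers $x_i^2/\nm{x_{G_j}}_2^2$ sum to one.
By Jensen's inequality, $G_j$ contributes at most $d_jb+P(l)$ to $\sum_iF(w_i(x))$, with
equality when the nonzero components have equal magnitudes.
An inactive group contributes $d_jb-e_j$, where $e_j=0$ for the first choice of $F$, and
\[
e_j = \min\{ d_jb ,\ \beta\nu\mu\sqrt{d_j} \}
\]
for the second.
In either case $e_1 \geq \cdots \geq e_g \geq 0$.

Give the pair $(1,j)$ the gain $P(1)+e_j$, and give a pair $(l,j)$ with $l \geq 2$ the gain
$P(l)-P(l-1)$.
We have shown that $\sum_iF(w_i(x))$ is at most $\sum_j(d_jb-e_j)$ plus the gains of at most
$k$ distinct pairs.
The gains are nonnegative, and nonincreasing in the lexicographic order.
So this bound is largest for the first $k$ pairs, and then it is attained by $x^*$.
\halmos

\subsection{A Weighted Null Space Inequality}\label{ssec:weighted}

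We start from a robust null space estimate.
It is the vector form of \cite[Lemma 2]{WZW21} with a smaller coefficient of
$\nm{Ah}_2$, and we include a proof.
The proof uses the following fact \cite[Lemma 1.1]{CZ14}:
if $q$ is a positive integer, $\nm{v}_\infty \leq \alpha$ and $\nm{v}_1 \leq q\alpha$, then
$v$ is a convex combination of vectors $u \in \Sigma_q$ that are supported within the support of
$v$ and satisfy $\nm{u}_\infty \leq \alpha$.

\begin{lemma}\label{lem:nsp}
Suppose $A$ satisfies RIP$(s,\delta)$. If $h \in \R^n$ and $|S| = j<s$, then
\[
\nm{h_S}_2 \leq \frac{\omega}{\sqrt{s-j}}\nm{h_{S^c}}_1+\frac{\nm{Ah}_2}{\sqrt{1-\delta}} .
\]
\end{lemma}

\pf
Let $\alpha = \nm{h_{S^c}}_1/(s-j)$ and $L = S \cup \{i : |h_i|>\alpha\}$.
Then $|L|<s$, $\nm{h_{L^c}}_\infty \leq \alpha$ and $\nm{h_{L^c}}_1 \leq (s-|L|)\alpha$.
Thus $h_{L^c}$ is a convex combination of vectors $u \in \Sigma_{s-|L|}$ supported in $L^c$,
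with $\nm{u}_2 \leq \alpha\sqrt{s-j}$.
We may assume $h_L \neq 0$.
For such a $u \neq 0$, put
\[
q_1 = \frac{\nm{Ah_L}_2^2}{\nm{h_L}_2^2} \geq 1-\delta , \qquad
q_2 = \frac{\ip{Ah_L}{Au}}{\nm{h_L}_2\nm{u}_2} .
\]
The compression of $A^{\top}A-I$ to the span of the orthogonal vectors $h_L,u$ has norm at
most $\delta$, and its first column is $(q_1-1,q_2)$. Hence
\[
q_2^2 \leq \delta^2-(q_1-1)^2
= \omega^2q_1^2-\frac{(q_1-1+\delta^2)^2}{1-\delta^2} \leq \omega^2q_1^2 .
\]
Averaging over $u$ gives
\[
q_1\nm{h_L}_2^2 = \ip{Ah_L}{Ah}-\ip{Ah_L}{Ah_{L^c}}
\leq \sqrt{q_1}\,\nm{h_L}_2\nm{Ah}_2+\omega q_1\nm{h_L}_2\,\alpha\sqrt{s-j} .
\]
Divide by $q_1\nm{h_L}_2$ and use $\nm{h_S}_2 \leq \nm{h_L}_2$.
\halmos

Lemma \ref{lem:nsp} is normally applied with $j=k$.
The next theorem lets $j$ depend on $h$.
This yields an inequality for arbitrary coefficients of either sign, in which a
coefficient $c$ uses up an amount $\varphi(c)$ of the order of the RIP.

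\begin{theorem}\label{thm:weighted}
Suppose $A$ satisfies RIP$(s,\delta)$, and let $c_1,\ldots,c_n$ be real numbers with
$\sum_i\varphi(c_i) \leq s-1/2$. Then
\[
\sum_{i=1}^n c_i|h_i| \leq \frac{\sqrt{s(1+\delta)}}{\delta}\,\nm{Ah}_2 ,
\quad \forall h \in \R^n .
\]
\end{theorem}

\pf
Define
\[
\psi(u) := \begin{cases} -\beta u , & 0 \leq u \leq 1 , \\ (1-\beta)u^2-1 , & u \geq 1 . \end{cases}
\]
By \eqref{eq:id}, the function $u \mapsto \beta cu-\psi(u)$ is maximized at $u=0$ if $c \leq -1$,
and at $u = \max\{1,c/c_0\}$ otherwise.
Its maximum is $\varphi(c)$. Therefore
\begin{equation}\label{eq:young}
\beta cu \leq \varphi(c)+\psi(u) , \quad \forall c \in \R , \ u \geq 0 .
\end{equation}

Fix $h$ and any $E>\delta^{-1}\sqrt{s(1+\delta)}\,\nm{Ah}_2$.
Let $z_1 \geq \cdots \geq z_n$ be the magnitudes of the components of $h$, and let
$z_0 = \infty$.
For $0 \leq j<s$, define
\[
H_j := \sum_{i=1}^j z_i^2 , \qquad T_j := E+\sum_{i=j+1}^n z_i , \qquad
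a_j := \frac{\beta T_j}{2(s-j)}>0 .
\]
Lemma \ref{lem:nsp} gives $(s-j)H_j \leq \omega^2T_j^2$.
By \eqref{eq:id}, this means that
\begin{equation}\label{eq:head}
(1-\beta)H_j \leq (s-j)a_j^2 .
\end{equation}
Let $j$ be the largest index in $\{0,\ldots,s-1\}$ with $a_j \leq z_j$, and put
$a := \max\{a_j,z_{j+1}\}$.
Then $z_{j+1} \leq a \leq z_j$.
We claim that
\begin{equation}\label{eq:half}
(s-j)(1-a_j/a)^2 \leq 1/2 .
\end{equation}
There is nothing to prove if $a=a_j$, so suppose that $a = z_{j+1}>a_j$.
\begin{itemize}
\item If $j \leq s-2$, then $a_{j+1}>a$ by the maximality of $j$.
Since $T_j \geq T_{j+1}$, we get $(s-j)a_j \geq (s-j-1)a_{j+1}>(s-j-1)a$.
Thus $0<1-a_j/a<1/(s-j)$, and \eqref{eq:half} follows.
\item If $j=s-1$, then $j \geq 1$, so $H_j \geq a^2$ and \eqref{eq:head} gives
$a_j \geq a\sqrt{1-\beta}$.
Also $a_j = \beta T_j/2 \geq \beta a/2$.
As $\max\{\sqrt{1-\beta},\beta/2\} \geq 1/3$, the left side of \eqref{eq:half} is at most $4/9$.
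\end{itemize}
From $z_{j+1} \leq a \leq z_j$, \eqref{eq:head} and \eqref{eq:half}, we now obtain
\[
s+\sum_{i=1}^n\psi(z_i/a)-\frac{\beta E}{a}
= (s-j)+\frac{(1-\beta)H_j}{a^2}-\frac{\beta T_j}{a}
\leq (s-j)\left(1-\frac{a_j}{a}\right)^2 \leq \frac12 .
\]
Finally, sum \eqref{eq:young} with $c=c_i$ and $u = |h_i|/a$:
\[
\frac{\beta}{a}\sum_{i=1}^n c_i|h_i|
\leq \left(s-\frac12\right)+\left(\frac12-s+\frac{\beta E}{a}\right) = \frac{\beta E}{a} .
\]
So $\sum_ic_i|h_i| \leq E$ for every admissible $E$.
\halmos

\subsection{The Exact Threshold for SGL and CLOT with Large Groups}\label{ssec:closed}

In this subsection $\mu<1$ and $s>k$. Define
\begin{equation}\label{eq:theta}
\lambda := \frac{\mu}{1-\mu} , \qquad
\theta := \left[\frac1k\sum_{j=1}^r(\sqrt{k_j}+\lambda)^2\right]^{1/2} , \qquad
\tb := 1+\lambda\sqrt{\frac rk} .
\end{equation}
Then $\nm{w^*_{S^*}}_2 = (1-\mu)\theta\sqrt k$.
The triangle inequality in $\R^r$ gives $\theta \leq \tb$, with equality if $k_1 = \cdots = k_r$.
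In particular, $\theta = 1+\lambda/\sqrt k$ for CLOT, and $\theta = 1/(1-\mu)$ whenever $g \geq k$.
Define also
\begin{equation}\label{eq:rho}
\rho := \frac{\omega}{\sqrt{t-1}} , \qquad \tau := \sqrt{\frac{k}{1-\delta}} .
\end{equation}

\begin{theorem}\label{thm:suff}
Suppose $A$ satisfies RIP$(s,\delta)$ with
\begin{equation}\label{eq:new}
\delta < \sqrt{\frac{t-1}{t-1+\theta^2}} ,
\end{equation}
or equivalently $\theta\rho<1$.
Then every solution of \eqref{eq:dec} satisfies \eqref{eq:B1} with
\[
C = \frac{2(1+\rho)}{(1-\mu)(1-\theta\rho)} , \qquad D = \frac{2(1+\theta)\tau}{1-\theta\rho} ,
\]
and
\begin{equation}\label{eq:Bp}
\nm{\xh-x}_p \leq \frac{(1+\rho)(C\sigma_k(x)+D\epsilon)+2\tau\epsilon}{k^{1-1/p}} ,
\quad \forall p \in (1,2] .
\end{equation}
\end{theorem}

\pf
Take $h,x'$ as in Lemma \ref{lem:descent}(a), and let $S$ be the support of $x'$.
Put $U = \sqrt k\,\nm{h_S}_2$, $V = \nm{h_{S^c}}_1$ and $\sigma = \sigma_k(x)/(1-\mu)$.
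Lemma \ref{lem:worst} with $F(c) = c_+^2$ gives $\nm{w(x')_S}_2 \leq (1-\mu)\theta\sqrt k$,
and $w_i(x') \leq -(1-\mu)$ outside $S$.
So \eqref{eq:cone} and Lemma \ref{lem:nsp} yield, respectively,
\[
V \leq \theta U+2\sigma , \qquad U \leq \rho V+2\tau\epsilon .
\]
Hence $(1-\theta\rho)V \leq 2\sigma+2\theta\tau\epsilon$ and
$(1-\theta\rho)U \leq 2\rho\sigma+2\tau\epsilon$.
Since $\nm{h}_1 \leq U+V$, this proves \eqref{eq:B1}.

The passage to other norms is standard, and is the same as in \cite{ACV17}.
Let $\Lambda_j$ index $j$ components of $h$ of largest magnitude.
By \cite[Theorem 2.5]{FR13},
\begin{equation}\label{eq:stechkin}
\nm{h_{\Lambda_j^c}}_p \leq j^{1/p-1}\nm{h}_1 .
\end{equation}
Together with H\"older's inequality on $\Lambda_k$, this gives
\begin{equation}\label{eq:lp}
\nm{h}_p \leq k^{1/p-1}\left[\nm{h}_1+\sqrt k\,\nm{h_{\Lambda_k}}_2\right] .
\end{equation}
By Lemma \ref{lem:nsp}, $\sqrt k\,\nm{h_{\Lambda_k}}_2 \leq \rho\nm{h}_1+2\tau\epsilon$,
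and \eqref{eq:Bp} follows.
\halmos

Let us compare this with Theorem \ref{thm:ACV}.
For $\delta<\delta_0$, clearing denominators shows that $\rho \leq \rho_0$ is equivalent to
$(\delta-\delta_0)^2 \geq 0$.
Condition \eqref{eq:old} gives $1-\mu>2\rho_0/(1+\rho_0)$, and hence requires
\[
\lambda<\frac{1}{2\sqrt g}\cdot\frac{1-\rho}{\rho} ,
\quad\mbox{whereas \eqref{eq:new} holds as soon as}\quad
\lambda<\sqrt{\frac kr}\cdot\frac{1-\rho}{\rho} .
\]
The ratio of these two bounds is $2\sqrt{\max\{g,k\}}$.
This gain remains even if $\rho_0$ in \eqref{eq:old} is replaced by the better constant
$\rho$ of \cite{WZW21}.
The next theorem shows that no further gain is possible for large groups.

\begin{theorem}\label{thm:exact}
Suppose that
\begin{equation}\label{eq:large}
(t-1)\left(1+\frac{\lambda}{\sqrt{k_1}}\right)^2 \geq \theta^2 , \qquad
d_1+\cdots+d_r \geq (2t-1+\theta^2)k .
\end{equation}
Then for every $\delta' \in (0,1)$ with $\delta'>\sqrt{(t-1)/(t-1+\theta^2)}$, there is a matrix
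satisfying RIP$(s,\delta')$ for which $x^* \in \Sigma_k$ is not recovered.
\end{theorem}

If $k_1 = \cdots = k_r$, as happens for CLOT and for $g \geq k$, the first condition in
\eqref{eq:large} is just $t \geq 2$.
If $d_g \geq k/g$, then $k_1 \leq k_r+1 \leq 2k_r$, and it holds for all $t \geq 3$.

\medskip
\pf
Put
\[
\ell = s-k , \qquad K = \theta^2k \geq 1 , \qquad
\delta = \sqrt{\frac{\ell}{\ell+K}} , \qquad N = 2\ell+\lfloor K\rfloor .
\]
Write $S = S^*$ and $v = w^*_S/\nm{w^*_S}_2$.
The first condition in \eqref{eq:large} says that $v_i^2 \geq 1/\ell$ for all $i \in S$.
The second lets us choose a set $T$ of $N$ indices in $(G_1 \cup \cdots \cup G_r)\setminus S$.
Let $h$ equal $v$ on $S$, $\sqrt K/N$ on $T$, and zero elsewhere.
Then $\ip{w^*}{h} = 0$.
We construct a matrix with RIP$(s,\delta)$ that annihilates $h$.

For $z$ supported in $S \cup T$, put $X = \ip{v}{z}$ and $Y = \ell^{-1/2}\sum_{i \in T}z_i$,
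and define two quadratic forms:
\begin{align*}
Q_0(z) &:= (1-\delta^2)\nm{z_S}_2^2+(1+\delta^2)\nm{z_T}_2^2-2\delta\sqrt{1-\delta^2}\,XY , \\
Q_1(z) &:= (1+\delta)\nm{z}_2^2-\delta\left(\sqrt{1+\delta}\,X+\sqrt{1-\delta}\,Y\right)^2 .
\end{align*}
Suppose $z \in \Sigma_s$ has exactly $k-b$ nonzero components in $S$.
It then has at most $\ell+b$ in $T$, so that
\[
X^2 \leq (1-b/\ell)\nm{z_S}_2^2 , \qquad Y^2 \leq (1+b/\ell)\nm{z_T}_2^2 .
\]
Here $b \leq k \leq \ell$, because $1 = \nm{v}_2^2 \geq k/\ell$.
In particular $|XY| \leq \nm{z_S}_2\nm{z_T}_2$.
The Cauchy--Schwarz inequality now gives
\begin{gather*}
\left|Q_0(z)-\nm{z}_2^2\right| \leq
\delta\left[\delta\left|\nm{z_T}_2^2-\nm{z_S}_2^2\right|
+2\sqrt{1-\delta^2}\,\nm{z_S}_2\nm{z_T}_2\right] \leq \delta\nm{z}_2^2 , \\
\left(\sqrt{1+\delta}\,X+\sqrt{1-\delta}\,Y\right)^2
\leq (2-2\delta b/\ell)\nm{z}_2^2 \leq 2\nm{z}_2^2 .
\end{gather*}
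Thus $Q_0$, $Q_1$ and all their convex combinations lie between $(1-\delta)\nm{z}_2^2$ and
$(1+\delta)\nm{z}_2^2$ on $s$-sparse vectors.

Next, consider forms of the type
\begin{equation}\label{eq:Q}
Q(z) = \alpha\left[\nm{z_S}_2^2-X^2\right]+\left[(1+e)\nm{z_T}_2^2-eY^2\right]
+\left[\sqrt{1-\delta^2}\,X-\delta Y\right]^2 .
\end{equation}
Expanding shows that $(\alpha,e) = (1-\delta^2,\delta^2)$ gives $Q_0$, and that
$(\alpha,e) = (1+\delta,\delta)$ gives $Q_1$.
Since $\lfloor K\rfloor \geq K/2$, we have
$\sqrt{\ell(\ell+K)} \leq \ell+\lfloor K\rfloor \leq \ell+K$.
Hence $e := \ell/(N-\ell)$ belongs to $[\delta^2,\delta]$, and some convex combination $Q$ of
$Q_0,Q_1$ has the form \eqref{eq:Q} with this $e$ and with $\alpha>0$.
Because $X^2 \leq \nm{z_S}_2^2$, $Y^2 \leq (N/\ell)\nm{z_T}_2^2$ and $eN/\ell = 1+e$, all three
terms of \eqref{eq:Q} are nonnegative for every $z$.
All three vanish at $z=h$, where $X=1$ and $Y = \sqrt{K/\ell} = \sqrt{1-\delta^2}/\delta$.
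Consequently there is a matrix $A$ with
\[
\nm{Az}_2^2 = Q(z_{S \cup T})+\nm{z_{(S \cup T)^c}}_2^2 , \quad \forall z \in \R^n .
\]
It satisfies RIP$(s,\delta)$ and $Ah=0$.

To finish, pick $i \in S$, multiply $h_i$ by a number slightly larger than one, and divide the
$i$-th column of $A$ by the same number.
The new matrix satisfies RIP$(s,\delta')$, and now $Ah=0$ and $\ip{w^*}{h}>0$.
As $h$ vanishes on the inactive groups, Lemma \ref{lem:descent}(b) applies.
\halmos

\subsection{Robust Sparse Recovery for Arbitrary Groups and Orders}\label{ssec:main}

Condition \eqref{eq:new} need not be sharp when the groups or the order are small, and it
does not cover $\mu=1$ or $s \leq k$.
We now remove all these restrictions.

\begin{definition}
Given the partition, $\mu \in [0,1]$, $k$ and $\delta$, the \textbf{critical order} is
\begin{equation}\label{eq:sstar}
s^* := \min_{\nu \geq 0}\Psi(\nu) , \qquad \Psi(\nu) := \sum_{i=1}^n\varphi(\nu w_i^*) .
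\end{equation}
\end{definition}

The function $\Psi$ is convex, is at least $\beta k$, and tends to infinity with $\nu$.
So the minimum is attained and is positive.

\begin{theorem}\label{thm:main}
Let the partition and $\mu \in [0,1]$ be arbitrary, and let $\nu$ be a minimizer in
\eqref{eq:sstar}.
\begin{enumerate}
\item Suppose $s>s^*+1/2$.
Then SGL achieves robust sparse recovery of order $k$ for every matrix satisfying
RIP$(s,\delta)$.
Specifically, \eqref{eq:B1} holds with
\[
C = \frac{2\kappa\nu}{\kappa-1} , \qquad
D = \frac{2\sqrt{s(1+\delta)}}{\delta(\kappa-1)} , \qquad
\kappa := \left(\frac{s-1/2}{s^*}\right)^{1/(2+\omega)} ,
\]
and \eqref{eq:Bp} holds with $\rho$ replaced by $(1+\omega)\sqrt{3/t}$.
\item Suppose $s \leq s^*-1/4$.
Then there is a matrix $A \in \R^{(n-1)\times n}$ satisfying RIP$(s,\delta)$ for which some
$x \in \Sigma_{k+1}$ is not recovered.
One can take $x = x^* \in \Sigma_k$ if in addition $g \leq k$, or $\mu=0$, or
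$s<(1-\frac{1}{2k})s^*$.
\end{enumerate}
\end{theorem}

The proof is deferred to the appendix.
When $g \leq k$, and in particular for CLOT, the only orders left open lie in
$(s^*-1/4,\,s^*+1/2]$, which contains at most one integer.
If $\mu<1$, then $\Psi$ is strictly increasing beyond $1/(1-\mu)$, so that
$\nu \leq 1/(1-\mu)$ in the constant $C$.

The critical order simplifies in the two cases of most interest.

\begin{corollary}\label{cor:forms}
(a) Let $\mu<1$, and define $\tb$ by \eqref{eq:theta}.
Then $s^* \leq k\varphi(\tb)$ for every partition.
Equality holds if $k_1 = \cdots = k_r$ and
$d_1+\cdots+d_r \geq k+k\tb\max\{1,\tb/c_0\}$.

(b) Suppose all groups have size $d$, and $g \geq k\max\{2,1/(1-\delta)\}$.
With $\nu_1 := (1-\mu+\mu/\sqrt d)^{-1}$,
\[
\frac{s^*}{k} = \min_{\nu \geq \nu_1}\left[\varphi(\nu)+\beta(d-1)(1-(1-\mu)\nu)_+\right] .
\]
In particular, $s^* = k[\varphi(\sqrt d)+\beta(d-1)]$ for GL.
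\end{corollary}

\pf
(a) At $\nu = 1/(1-\mu)$, only the indices in $S^*$ contribute to $\Psi$.
With the concave function $f$ from the proof of Lemma \ref{lem:worst}, we get
$\Psi(\nu) = \sum_{j \leq r}k_jf(1/k_j) \leq kf(r/k) = k\varphi(\tb)$.
Under the additional hypotheses, take any $\nu \geq 0$ and put $u = (1-\mu)\nu$.
Keeping only the active groups gives
\[
\Psi(\nu) \geq k\varphi(u\tb)+k\tb\varphi'(\tb)(1-u)_+ \geq k\varphi(\tb) ,
\]
because $\varphi$ is convex and nondecreasing.

(b) Here $\Psi(\nu)/k$ equals the expression in brackets plus
$\beta d(g/k-1)(1-\nu/\nu_1)_+$.
Since $\nu_1 \leq \sqrt d$, its slope on $[0,\nu_1]$ is at most
$\varphi'(\sqrt d)-\beta\sqrt d\,(g/k-1)$.
This is not positive, because $g/k-1 \geq \max\{1,1/c_0\}$.
So the minimum is attained at some $\nu \geq \nu_1$.
\halmos

Part (a) can be restated as a bound on $\delta$.
The inequality $\varphi(\tb)<t$ is equivalent to $\delta<\delta^*(t)$, where
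\[
\delta^*(t) := \begin{cases}
\dfrac{t}{2+2\tb-t} , & 0<t \leq \dfrac{2+2\tb}{2+\tb} , \\[3mm]
\sqrt{\dfrac{t-1}{t-1+\tb^2}} , & t \geq \dfrac{2+2\tb}{2+\tb} .
\end{cases}
\]
Thus $\delta<\delta^*(t-\frac{1}{2k})$ is sufficient for every partition.
For CLOT with $n$ large enough, no $\delta \geq \delta^*(t+\frac{1}{4k})$ is sufficient.
When $\mu=0$, the function $\delta^*$ is the known curve of Theorem \ref{thm:CZ}.
The CLOT threshold converges to that curve as $k \to \infty$, for every fixed $\mu<1$.

\section{Numerical Examples}

The two examples below are evaluations of the preceding formulas.
They illustrate the roles of the number of groups and of the group size.

\subsection{Admissible Values of the Mixing Parameter}

Let $k=100$, $t=2$ and $\delta=1/2$, and let the groups be large and of equal size.
Condition \eqref{eq:new} becomes $\theta<\sqrt3$.
Table \ref{tab:mu} lists the resulting upper limits on $\mu$.
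By Theorem \ref{thm:exact}, the limits in the last row cannot be increased.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Number of groups $g$ & 1 & 25 & 100 & 10,000 \\
\hline
Theorem \ref{thm:ACV} & 0.2395 & 0.0479 & 0.0240 & 0.0024 \\
Theorem \ref{thm:suff} & 0.8798 & 0.5942 & 0.4226 & 0.4226 \\
\hline
\end{tabular}
\caption{Upper limits on $\mu$ for $k=100$, $t=2$, $\delta=1/2$.}
\label{tab:mu}
\end{table}

\subsection{Effect of the Group Size}

Let $\delta=1/2$, and suppose that there are $g \geq 2k$ groups of size $d$.
Table \ref{tab:d} is obtained from Corollary \ref{cor:forms}(b).
For GL, the ratio $s^*/k$ equals $d+1/3$.
For $\mu=1/2$, it stops growing at $d=5$, where it reaches the value $7/3$ that
corresponds to \eqref{eq:new}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Group size $d$ & 1 & 2 & 3 & 4 & 5 & 100 \\
\hline
$\mu=1/2$ & 1.333 & 1.734 & 2.024 & 2.250 & 2.333 & 2.333 \\
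$\mu=1$ & 1.333 & 2.333 & 3.333 & 4.333 & 5.333 & 100.333 \\
\hline
\end{tabular}
\caption{The ratio $s^*/k$ for $\delta=1/2$.}
\label{tab:d}
\end{table}

\section{Discussion and Concluding Remarks}

We have shown that the RIP requirement of SGL is governed by a single sparse vector,
spread as evenly as possible over the largest groups.
For large groups, the cost of the Euclidean terms is measured by
$\mu\sqrt{\min\{g,k\}/k}\,/(1-\mu)$.
This stays bounded as the number of groups grows, and for CLOT it tends to zero as $k$ grows.
For a general partition, the cost is given by the critical order \eqref{eq:sstar}.

Some limitations remain.
Outside the range of Theorem \ref{thm:exact}, the required order is located only to within
the window of Theorem \ref{thm:main}.
When $g>k$ and $\mu>0$, the converse in that theorem also gives up either one unit of
sparsity or a fraction $1/(2k)$ of the order.
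We do not claim that the constants $C$ and $D$ are optimal.
As in Theorem \ref{thm:CZ}, sharpness refers to what can be deduced from the RIP alone,
and a particular matrix may do better.

Theorem \ref{thm:weighted} makes no reference to groups.
It may therefore be useful for unequally weighted or overlapping groups, where a
replacement for Lemma \ref{lem:worst} would be needed.

\section*{Appendix: Proof of Theorem \ref{thm:main}}

\noindent\textbf{Proof of Part 1:}
We first show that
\begin{equation}\label{eq:scale}
\varphi(\kappa c+\kappa-1) \leq \kappa^{2+\omega}\varphi(c) , \quad \forall c \in \R .
\end{equation}
Both sides vanish if $c \leq -1$.
The ratio $(1+c)\varphi'(c)/\varphi(c)$ equals one on $(-1,c_0]$, and for $c \geq c_0$ it equals
\[
\frac{2\omega^2c^2+2\omega^2c}{1+\omega^2c^2} \leq 2+\omega .
\]
So $\varphi(c)/(1+c)^{2+\omega}$ is nonincreasing on $(-1,\infty)$.
Replacing $c$ by $\kappa c+\kappa-1$ multiplies $1+c$ by $\kappa>1$, and \eqref{eq:scale} follows.

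Take $h,x'$ as in Lemma \ref{lem:descent}(a), and put $c_i = \kappa\nu w_i(x')+\kappa-1$.
By \eqref{eq:scale} and Lemma \ref{lem:worst},
\[
\sum_{i=1}^n\varphi(c_i) \leq \kappa^{2+\omega}\sum_{i=1}^n\varphi(\nu w_i(x'))
\leq \kappa^{2+\omega}s^* = s-\frac12 .
\]
Theorem \ref{thm:weighted} and \eqref{eq:cone} therefore give
\[
(\kappa-1)\nm{h}_1-2\kappa\nu\sigma_k(x) \leq \sum_{i=1}^nc_i|h_i|
\leq \frac{2\sqrt{s(1+\delta)}}{\delta}\,\epsilon ,
\]
which is \eqref{eq:B1}.
Next let $j = \lfloor s/2\rfloor$, so that $s-j \geq j \geq s/3$.
Apply Lemma \ref{lem:nsp} to $h_{\Lambda_j}$, and \eqref{eq:stechkin} with $p=2$ to
$h_{\Lambda_j^c}$. The result is
\[
\sqrt k\,\nm{h_{\Lambda_k}}_2 \leq \sqrt k\,\nm{h}_2
\leq (1+\omega)\sqrt{3/t}\,\nm{h}_1+2\tau\epsilon .
\]
Substitution into \eqref{eq:lp} proves the bound on $\nm{h}_p$.
\halmos

\noindent\textbf{Proof of Part 2:}
We obtain a null vector from the optimality condition for \eqref{eq:sstar}.
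Put $c_i = \nu w_i^*$ and $J = \{i : c_i=-1\}$.
Since $\nu$ minimizes $\Psi$ on $[0,\infty)$, some subgradient of $\Psi$ at $\nu$ is nonnegative,
and is zero if $\nu>0$.
Such a subgradient has the form $\beta\ip{w^*}{h}$ with $\beta h_i \in \partial\varphi(c_i)$.
In other words, there is a vector $h$ with
\begin{equation}\label{eq:h}
h_i = \max\{1,c_i/c_0\} \mbox{ if } c_i>-1 , \quad
h_i \in [0,1] \mbox{ if } i \in J , \quad h_i=0 \mbox{ if } c_i<-1 ,
\end{equation}
\begin{equation}\label{eq:kkt}
\ip{w^*}{h} \geq 0 , \qquad \sum_{i=1}^nc_ih_i=0 .
\end{equation}
The vector $w^*$ is constant on $J$.
So \eqref{eq:h} and \eqref{eq:kkt} are preserved if we change the components of $h_J$
within $[0,1]$ and keep their sum fixed.

\medskip
\noindent\textit{Step 1: The matrix.}
Let $h$ be any vector satisfying \eqref{eq:h} and \eqref{eq:kkt}, and define
$\Delta := \beta\sum_{i \in J}h_i(1-h_i)$.
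Checking each case of \eqref{eq:h} with the help of \eqref{eq:id} shows that
\[
\varphi(c_i) = \beta c_ih_i+\beta h_i\max\{h_i,1\}-(h_i^2-1)_+ .
\]
Summing over $i$ gives $s^* = \beta\nm{h}_2^2+\Delta-\sum_i(h_i^2-1)_+$.
Hence, whenever $|L| \leq s$,
\[
\nm{h_L}_2^2 \leq s+\sum_{i=1}^n(h_i^2-1)_+ = \beta\nm{h}_2^2-(s^*-s-\Delta) .
\]
Suppose now that
\begin{equation}\label{eq:defect}
\Delta<s^*-s .
\end{equation}
Then $\nm{h_L}_2^2<\beta\nm{h}_2^2$ for all such $L$.
Increase one component of $h$ in $S^*$ by an amount small enough to preserve these strict
inequalities, and call the result $\tilde h$.
Then $\ip{w^*}{\tilde h}>0$.
Following \cite{DG09}, let the rows of $A/\sqrt{1+\delta}$ be an orthonormal basis of the
orthogonal complement of $\tilde h$.
Thus $A\tilde h=0$ and
\[
\nm{Az}_2^2 = (1+\delta)\left[\nm{z}_2^2-\ip{z}{\tilde h}^2/\nm{\tilde h}_2^2\right] .
\]
For $z \in \Sigma_s$, the subtracted term is at most $\beta\nm{z}_2^2$.
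Since $(1+\delta)(1-\beta) = 1-\delta$, the matrix $A$ satisfies RIP$(s,\delta)$.

\medskip
\noindent\textit{Step 2: The vector that is not recovered.}
List the elements of $J$ group by group, and assign them the values
$1,\ldots,1,\xi,0,\ldots,0$, with $\xi \in [0,1]$ and with the required sum.
Then $\Delta \leq \beta/4<1/4$, so \eqref{eq:defect} holds.
The vector $w^*$ is constant on each inactive group of $x^*$, so such a group either lies in
$J$ or is disjoint from $J$.
It follows that $h$, and hence $\tilde h$, is constant on every inactive group, with at most one
exception $G$.

If $\mu=0$, or if there is no exception, then $x^*$ is not recovered, by Lemma
\ref{lem:descent}(b).
This covers $g \leq k$, where there are no inactive groups.
Otherwise, let $x$ be the indicator vector of $S^*$ together with one element of $G$.
Then $x \in \Sigma_{k+1}$, the group $G$ is active for $x$, and $w(x) \geq w^*$ componentwise.
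Thus $\ip{w(x)}{\tilde h}>0$, and Lemma \ref{lem:descent}(b) shows that $x$ is not recovered.

\medskip
\noindent\textit{Step 3: Keeping the sparsity equal to $k$.}
It remains to treat the case where $\mu>0$, the exceptional group $G$ exists, and
$s<(1-\frac{1}{2k})s^*$.
Replace the components of $h_G$ by their average.
Then $h$ is constant on every inactive group.
Its components on $J\setminus G$ are zeros and ones, so $\Delta \leq \beta|G|/4$.

To bound $|G|$, observe that $\varphi(c_i)-\beta c_ih_i/2$ equals $1$ if $c_i \geq c_0$, equals
$\beta(1+c_i/2)$ if $-1<c_i \leq c_0$, and is nonnegative if $c_i \leq -1$.
Summing and using \eqref{eq:kkt} gives
\[
s^* \geq \frac{\beta}{2}\,|\{i : c_i>-1\}| .
\]
In the present case $g>k$, so $x^*$ has $k$ active groups, each of size at least $|G|$.
On these groups $w^*$ is strictly larger than on $G \subseteq J$, and $\nu>0$.
Therefore $c_i>-1$ there, and $s^* \geq \beta k|G|/2$.
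We conclude that $\Delta \leq s^*/(2k)<s^*-s$.
So Step 1 applies to the averaged vector, and by Lemma \ref{lem:descent}(b), $x^*$ is not
recovered.
\halmos

\end{document}
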